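# Exact Actuation Conditions for Quadratically Stabilizing Invariant Controllers under Variable Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava, Hidalgo-Gonzalez, and Cortés proved that, for any finite family of inertia modes, the linearized swing dynamics admit a single state-feedback gain with a common quadratic Lyapunov function. Their theorem needs an actuator at every node. We determine exactly which actuators can be dropped, for connected networks with fixed susceptances and positive damping. The conclusion holds for every family of modes if and only if the actuated nodes meet every *resonant set*, a notion defined by the Laplacian alone. The condition is decided by at most $n$ linear programs, where $n$ is the number of nodes, and it cannot be read off the unweighted graph. We also characterize when every decay rate is achievable, and show that communication-free gains give the quadratic guarantee only under full actuation. On trees, the condition reduces to zero forcing. When it fails on a tree, bounded inertia variations defeat every causal controller.

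## I. Introduction

The inertia of a power network changes as generators and converters connect and disconnect. An operator may not observe these changes, so it is useful to have one controller that works however they occur. In practice, only some buses host a device that follows the operator's commands. At the remaining buses, the effect of a change in inertia must be corrected indirectly, through the transmission lines. This paper determines which sets of actuated buses make that possible.

*Literature Review:* The closest work is [1], which learns an invariant gain from optimal trajectories under a common quadratic Lyapunov constraint. Its main result [1, Theorem III.2] states that this constraint is feasible for every finite family of inertia modes, and [1, Corollary III.3] adds that the gain can be local. Both proofs use a large gain at every node. Later work develops stability-constrained neural controllers [2] and online switching among controllers [3], while [4] certifies stability under a bound on the growth rate of the inertia. To our knowledge, none of these works characterizes the nodes that must be actuated.

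Barmish [5] characterizes quadratic stabilizability for a given uncertainty set. For uncertainties of arbitrary size, Wei [6] gives an exact condition on the pattern of single-input systems whose entries vary independently. Pattern conditions do not settle our question, because the susceptances are fixed numbers and each inertia scales an entire row of the dynamics.

For constant parameters, zero forcing sets [7] characterize strong structural controllability [8]. Koerts et al. [9] study the stability of partially damped second-order networks for all constant parameter values. They show that zero forcing is sufficient in general and necessary on trees. Our result on trees is a counterpart of theirs for feedback under varying inertia.

*Statement of Contributions:* We consider the design problem of [1] on a connected network, with the full state measured and an arbitrary nonempty set of nodes actuated. The inertia may vary at every node. As in [1], the gain may depend on the family of modes but not on the active mode.

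Our first result characterizes the actuator sets that achieve every decay rate for every family of modes. Our main result, Theorem III.4, characterizes the actuator sets for which the original problem is feasible for every family. It contains [1, Theorem III.2] as the fully actuated case and yields a polynomial-time test for rational data. We then show that the local-controller result of [1] extends to no smaller actuator set.

The necessity part of Theorem III.4 concerns linear gains with a quadratic certificate. We extend it to all causal controllers under an additional rank-one condition, which is automatic on trees. Examples show that $\sqrt n$ actuators suffice on a square lattice, and that changing one susceptance can turn a sufficient actuator set into one for which no controller works.

## II. Problem Formulation

Consider¹ a connected undirected graph $\mathcal G$ with nodes $\mathcal V=\{1,\dots,n\}$, $n\ge2$, susceptances $b_{ij}>0$ on its edges, and weighted Laplacian $L$. Let $D=\operatorname{diag}(d_i)$, with $d_i>0$, be the damping matrix and $M=\operatorname{diag}(m_i)\succ0$ the inertia matrix. The actuated nodes form a nonempty set $S\subseteq\mathcal V$, and $E$ is the matrix with columns $e_i$, $i\in S$. The angle and frequency deviations $x=(\theta;\omega)$ obey

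$$
\dot x=\underbrace{\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix}}_{A(M)}x+\underbrace{\begin{bmatrix}0\\M^{-1}E\end{bmatrix}}_{B(M)}u. \tag{1}
$$

> ¹ We write $e_i$ for the coordinate vectors, $(X;Y)$ for vertical stacking, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $y\circ z$ for the entrywise product. Norms are Euclidean or spectral, and $\jmath=\sqrt{-1}$. The $i$th rows of matrices $\Phi,\Psi,H,G$ are $\phi_i,\psi_i,h_i,g_i$.

A *mode family* is a finite set of positive diagonal matrices $M_q$. We write $A_q=A(M_q)$ and $B_q=B(M_q)$. Given training trajectories $(\mathbf x^\ell,\mathbf u^\ell)$ on $[0,t_f]$ and a rate $\alpha\ge0$, the design problem is

$$
\begin{aligned}
\min_{K,P}\quad&\sum_\ell\int_0^{t_f}\|\mathbf u^\ell(t)-K\mathbf x^\ell(t)\|^2\,dt\\
\text{s.t.}\quad&(A_q+B_qK)^\top P+P(A_q+B_qK)+2\alpha P\prec0\quad\forall q,\\
&P\succ0.
\end{aligned}\tag{2}
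$$

We call $S$ *universal* if (2) with $\alpha=0$ is feasible for every mode family. In this language, [1, Theorem III.2] says that $\mathcal V$ is universal. Our aim is to find all universal sets.

The constraints are affine in $M_q^{-1}$. Taking the vertices of a box as modes therefore shows that a universal set also handles all piecewise continuous inertia signals with entries in any given compact interval of $(0,\infty)$.

## III. Controller Design under Partial Actuation

Section III-A introduces the relevant sets of nodes and a dual description of infeasibility. Section III-B treats arbitrary decay rates, and Section III-C proves the main result. Sections III-D and III-E consider local controllers and general causal controllers, respectively.

### A. Resonant Sets and Certificates of Infeasibility

For $F\subseteq\mathcal V$, define the subspaces

$$
\begin{aligned}
\mathcal Y_F&=\{y\in\mathbb R^n\mid y_i=(Ly)_i=0\text{ for all }i\notin F\},\\
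\mathcal R_F&=\operatorname{span}\{y\circ Lz\mid y,z\in\mathcal Y_F\}.
\end{aligned}
$$

The elements of $\mathcal Y_F$ are the angle patterns that produce neither a displacement nor a net power flow at any node outside $F$. A nonempty set $F$ is

- *hidden* if some $y\in\mathcal Y_F$ has $y_i\ne0$ for all $i\in F$;
- *resonant* if some $v\in\mathcal R_F$ has $v_i>0$ for all $i\in F$.

If the columns of $U$ form a basis of $\mathcal Y_F$, then $\mathcal R_F$ consists of the diagonals of the matrices $UWU^\top L$, with $W$ an arbitrary square matrix. Every resonant set is hidden, since no coordinate in $F$ then vanishes identically on $\mathcal Y_F$.

For matrices $\Phi,\Psi,H\in\mathbb R^{n\times p}$, with $p$ arbitrary, put

$$
\Xi=\begin{bmatrix}\Phi\\\Psi\end{bmatrix},\qquad
\Omega=\begin{bmatrix}-LH\\\Phi-DH\end{bmatrix},\qquad
\Theta=\Omega\Xi^\top+\Xi\Omega^\top+2\alpha\,\Xi\Xi^\top.
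$$

We call $(\Phi,\Psi,H)$ an *$\alpha$-certificate with support* $F\subseteq\mathcal V\setminus S$ if

- **(C1)** $\Xi\neq0$ and $\Theta\succeq0$;
- **(C2)** $\langle\psi_i,h_i\rangle>0$ for $i\in F$, and $\psi_i=h_i=0$ for $i\notin F$.

No inertia values appear in this definition. To recover them we use the following identity. Let $\psi,h$ be row vectors with $\langle\psi,h\rangle>0$. For $0<\mu<\langle\psi,h\rangle/\|\psi\|^2$ and $\rho>0$, set $f=h-\mu\psi$. Then $\langle\psi,f\rangle>0$, and

$$
\Gamma=\frac{f^\top f}{\rho\langle\psi,f\rangle}\succeq0
\qquad\text{satisfies}\qquad
\mu\psi+\rho\,\psi\Gamma=h. \tag{3}
$$

Moreover, $\Gamma\to0$ as $\rho\to\infty$.

**Lemma III.1** *(Elimination of the inertia values):* Fix $\alpha\ge0$. Problem (2) is infeasible for some mode family if and only if an $\alpha$-certificate exists. Given a certificate with support $F$, the family can be taken to be

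$$
M_0^{-1}=\mu I,\qquad M_i^{-1}=\mu I+\rho\,e_ie_i^\top\quad(i\in F), \tag{4}
$$

for suitable $\mu,\rho>0$.

*Proof:* In the variables $X=P^{-1}$ and $Y=KX$, the constraints read $X\succ0$ and

$$
A_qX+XA_q^\top+B_qY+Y^\top B_q^\top+2\alpha X\prec0\quad\forall q.
$$

We use the standard alternative for strict matrix inequalities, cf. [10]: a subspace of symmetric matrices contains no positive definite matrix exactly when it is orthogonal to a nonzero positive semidefinite matrix. It shows that the constraints are infeasible exactly when there are $Z_q\succeq0$, not all zero, with

$$
\sum_qB_q^\top Z_q=0,\qquad
\sum_q\big(A_q^\top Z_q+Z_qA_q+2\alpha Z_q\big)\succeq0. \tag{5}
$$

Suppose (5) holds. Factor $Z_q=\Xi_q\Xi_q^\top$ with $\Xi_q=(\Phi_q;\Psi_q)$. Form $\Phi$, $\Psi$, and $H$ by placing side by side the blocks $\Phi_q$, $\Psi_q$, and $M_q^{-1}\Psi_q$, respectively. Then $\Xi\Xi^\top=\sum_qZ_q$ and $\Omega\Xi^\top=\sum_qA_q^\top Z_q$, which gives (C1). Each entry of $h_i$ is a positive multiple of the corresponding entry of $\psi_i$, so (C2) holds with $F=\{i\mid\psi_i\ne0\}$. The equality in (5) reads $E^\top H\Xi^\top=0$. Hence $\langle\psi_i,h_i\rangle=0$ for $i\in S$, and $F\cap S=\emptyset$.

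Conversely, take a certificate. Apply (3) to each pair $(\psi_i,h_i)$, $i\in F$, with a common small $\mu$, to obtain matrices $\Gamma_i$. Choose a common $\rho$ so large that $\Gamma_0=I-\sum_{i\in F}\Gamma_i\succeq0$. For the modes (4),

$$
\sum_qM_q^{-1}\Psi\Gamma_q=\mu\Psi+\rho\sum_{i\in F}e_i\psi_i\Gamma_i=H.
$$

Therefore $\sum_qA_q^\top\Xi\Gamma_q=\Omega$ and $\sum_qB_q^\top\Xi\Gamma_q=E^\top H=0$. The matrices $Z_q=\Xi\Gamma_q\Xi^\top\succeq0$ sum to $\Xi\Xi^\top\ne0$ and satisfy (5). ∎

**Lemma III.2** *(Certificates are supported on hidden sets):* If an $\alpha$-certificate with support $F$ exists, then there is one with the same support in which all columns of $H$ lie in $\mathcal Y_F$. Moreover, $F$ is hidden.

*Proof:* Project each row of $H$ orthogonally onto the row space of $\Xi$. This preserves $H\Xi^\top$ and the zero rows of $H$, and hence preserves (C1) and (C2). All rows of $\Omega$ now lie in the row space of $\Xi$.

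We claim that

$$
\Xi^\top v=0\quad\Longrightarrow\quad\Omega^\top v=0. \tag{6}
$$

Indeed, $\Xi^\top v=0$ gives $v^\top\Theta v=0$. Since $\Theta\succeq0$, we obtain $0=\Theta v=\Xi\Omega^\top v$. The vector $\Omega^\top v$ lies in both the kernel of $\Xi$ and the range of $\Xi^\top$, so it vanishes.

Let $i\notin F$. Applying (6) to $v=(0;e_i)$ gives $\phi_i=d_ih_i=0$. We may then apply (6) to $v=(e_i;0)$, which shows that row $i$ of $LH$ vanishes. Thus the columns of $H$ lie in $\mathcal Y_F$.

The set $F$ is nonempty, since otherwise $\Phi=\Psi=0$. Finally, $h_i\ne0$ for $i\in F$, so a generic combination of the columns of $H$ is nonzero at every node of $F$. ∎

### B. Simultaneous Stabilization at Every Rate

**Proposition III.3** *(Feasibility at every decay rate):* The following are equivalent:

1. $S$ meets every hidden set.
2. Problem (2) is feasible for every mode family and every $\alpha\ge0$.
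3. $(A(M),B(M))$ is controllable for every constant positive diagonal $M$.

*Proof:* Lemmas III.1 and III.2 show that 1) implies 2). Applied to a single mode, 2) says that feedback can move all eigenvalues arbitrarily far to the left, which implies 3).

Suppose 1) fails, and let $F$ be a hidden set disjoint from $S$. Take $y\in\mathcal Y_F$ with no zero entry on $F$. For large $\gamma>0$, the numbers

$$
m_i=\gamma^{-2}\big(\gamma d_i-(Ly)_i/y_i\big),\qquad i\in F,
$$

are positive. Put $m_i=1$ elsewhere. Then $(L-\gamma D+\gamma^2M)y=0$. The nonzero vector $\xi=(\gamma^{-1}Ly;My)$ therefore satisfies $A(M)^\top\xi=-\gamma\xi$ and $B(M)^\top\xi=E^\top y=0$, so 3) fails. ∎

The uncontrollable eigenvalue in this proof is stable. A hidden set without an actuator thus limits the decay rate, but it need not prevent stabilization.

### C. Simultaneous Stabilization of the Switched System

The next result identifies the hidden sets that do prevent it.

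**Theorem III.4** *(Exact condition for feasibility under every mode family):* The set $S$ is universal if and only if it meets every resonant set. If a resonant set $F$ is disjoint from $S$, then (2) with $\alpha=0$ is infeasible for a family of $|F|+1$ modes of the form (4).

*Proof:* Throughout, $\alpha=0$.

*Sufficiency.* Suppose $S$ is not universal. By Lemmas III.1 and III.2, there is a certificate with nonempty support $F$, disjoint from $S$, such that the columns of $H$ lie in $\mathcal Y_F$. We show that $F$ is resonant.

The kernel of $L$ consists of the constant vectors, and the vectors in $\mathcal Y_F$ vanish on $S\ne\emptyset$. Hence $L$ is injective on $\mathcal Y_F$. Fix a matrix $J$ with $JLy=y$ for all $y\in\mathcal Y_F$. In particular, $JLH=H$.

If $\Omega^\top v=0$, then $v^\top\Theta v=0$, and so $0=\Theta v=\Omega\Xi^\top v$. Multiplying the first block row of this equation by $J$ and substituting into the second gives

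$$
\Omega^\top v=0\quad\Longrightarrow\quad H\Xi^\top v=0\ \text{ and }\ \Phi\,\Xi^\top v=0. \tag{7}
$$

We apply (7) twice. Let $a$ be any vector orthogonal to $L\mathcal Y_F$.

First take $v=(a;0)$. Then $\Omega^\top v=-(LH)^\top a=0$, so (7) yields $\Phi\Phi^\top a=0$, that is, $\Phi^\top a=0$. Since $a$ is arbitrary, $\Phi=LG$ for a matrix $G$ with columns in $\mathcal Y_F$. Note that $J\Phi=G$.

Next take $v=(-J^\top Da;a)$. Then

$$
\Omega^\top v=(JLH)^\top Da+\Phi^\top a-H^\top Da=0,\qquad
\Xi^\top v=(\Psi-DG)^\top a.
$$

By (7), the matrix $C=H(\Psi-DG)^\top$ annihilates every such $a$. Its rows therefore lie in $L\mathcal Y_F$, while its columns lie in $\mathcal Y_F$. Hence $C=UWU^\top L$ for some $W$, where $U$ is a basis matrix of $\mathcal Y_F$. The diagonal of $C$ thus belongs to $\mathcal R_F$. Its entries are

$$
C_{ii}=\langle h_i,\psi_i\rangle-d_i\langle h_i,g_i\rangle. \tag{8}
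$$

The upper left block of $\Theta$ is $-LH\Phi^\top-\Phi H^\top L\succeq0$. Multiplying it by $J$ on the left and $J^\top$ on the right gives $HG^\top+GH^\top\preceq0$, so $\langle h_i,g_i\rangle\le0$ for all $i$. By (8) and (C2), $C_{ii}>0$ for every $i\in F$. Thus $F$ is resonant.

*Necessity.* Let $F$ be resonant and disjoint from $S$. Let $U\in\mathbb R^{n\times k}$ be a basis matrix of $\mathcal Y_F$, and choose $W$ such that the diagonal of $UWU^\top L$ is positive on $F$. For $\varepsilon,\tau>0$, define the $n\times2k$ matrices

$$
G=U\begin{bmatrix}I&0\end{bmatrix},\qquad
R=U\begin{bmatrix}\tau I&I\end{bmatrix},\qquad
H=U\begin{bmatrix}-\varepsilon I&W+\varepsilon\tau I\end{bmatrix},
$$

and put $\Phi=LG$ and $\Psi=DG+LR$. The rows of $\Psi$ and $H$ vanish outside $F$, and

$$
H\Psi^\top=UWU^\top L-\varepsilon\,UU^\top D.
$$

This expression does not involve $\tau$. Fix $\varepsilon$ so small that its diagonal is positive on $F$. Then (C2) holds, and $\Xi\ne0$.

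With $\Lambda=\begin{bmatrix}LU&0\\DU&LU\end{bmatrix}$, we have

$$
\Xi=\Lambda\begin{bmatrix}I&0\\\tau I&I\end{bmatrix},\qquad
\Omega=\Lambda\begin{bmatrix}\varepsilon I&-W-\varepsilon\tau I\\I&0\end{bmatrix}.
$$

Consequently,

$$
\Theta=\Lambda\begin{bmatrix}2\varepsilon I&I-W\\I-W^\top&2\tau I\end{bmatrix}\Lambda^\top,
$$

which is positive semidefinite once $4\varepsilon\tau\ge\|I-W\|^2$. We have built a $0$-certificate with support $F$, and Lemma III.1 completes the proof. ∎

Since $\mathcal V$ meets every nonempty set, Theorem III.4 contains [1, Theorem III.2]. It also shows that universality does not depend on the damping. When universality fails, it already fails for a uniform inertia that drops at one node at a time.

Although the condition refers to exponentially many sets, it can be checked efficiently. The procedure is in the spirit of facial reduction [11].

**Corollary III.5** *(Polynomial-time test):* Start with $F=\mathcal V\setminus S$. While $F\ne\emptyset$, compute a basis matrix $U$ of $\mathcal Y_F$ and look for $\lambda\in\mathbb R^n$, supported in $F$, such that

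$$
\lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad U^\top\operatorname{diag}(\lambda)\,LU=0. \tag{9}
$$

The last constraint is void if $\mathcal Y_F=\{0\}$. If (9) is infeasible, stop. Otherwise, delete from $F$ all nodes with $\lambda_i>0$ and repeat.

Then $S$ is universal if and only if the procedure ends with $F=\emptyset$. It solves at most $n-|S|$ linear programs and runs in polynomial time when the susceptances are rational.

*Proof:* The last constraint says that $\lambda\perp\mathcal R_F$. By Gordan's alternative, (9) is infeasible exactly when $F$ is resonant. Hence a nonempty final set is resonant and disjoint from $S$.

Conversely, let $F'$ be a resonant subset of the current $F$. Some $v\in\mathcal R_{F'}\subseteq\mathcal R_F$ is positive on $F'$ and zero elsewhere. Any solution of (9) has $\langle\lambda,v\rangle=0$, so it vanishes on $F'$. No node of $F'$ is ever deleted, and the equivalence follows from Theorem III.4.

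Every successful round deletes a node. Each basis is computed directly from $L$ by Gaussian elimination, so every linear program has polynomial size. ∎

### D. Local Controllers

A gain is *local* if each $u_i$, $i\in S$, is a linear function of $\theta_i$ and $\omega_i$ alone. For $S=\mathcal V$, every mode family admits a local gain that is feasible for (2) with $\alpha=0$ [1, Corollary III.3]. This property is lost when a single actuator is removed.

**Proposition III.6** *(Partial actuation requires communication):* If $S\ne\mathcal V$, there is a mode family for which no local gain is feasible for (2) with $\alpha=0$.

*Proof:* Assume $1\notin S$. Let $a$ be the norm of the off-diagonal part of $L$, and put $\kappa=a+2a^2/L_{11}$. Consider the closed disc

$$
\mathbb D=\{\eta\in\mathbb C\mid|\eta-L_{11}-\jmath d_1|\le L_{11}/2\},
$$

which lies in the open right half-plane. By compactness, we can fix $\mu,\rho>0$ such that, for every $\eta\in\mathbb D$, identity (3) applies to $\psi=(\operatorname{Re}\eta,\operatorname{Im}\eta)$ and $h=(1,0)$ and gives $\Gamma\preceq I$. Take the family of all modes with

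$$
m_1^{-1}\in\{\mu,\mu+\rho\},\qquad m_i\in\{1,1+2\kappa\}\quad(i\ne1).
$$

Under any local gain, the closed loop is $M\dot\omega=-\tilde L\theta-\tilde D\omega$, where $\tilde L-L$ and $\tilde D$ are diagonal. The matrix $Q=\tilde L+\jmath\tilde D$ has $Q_{11}=L_{11}+\jmath d_1$. For each $i\ne1$, select $m_i\in\{1,1+2\kappa\}$ with $|Q_{ii}-m_i|\ge\kappa$.

The submatrix of $Q-M$ on the indices $i\neq1$ then has smallest singular value at least $\kappa-a$. Hence there is $\theta\in\mathbb C^n$ with $\theta_1=1$ and $(Q\theta)_i=m_i\theta_i$ for $i\ne1$. The number $\eta=(Q\theta)_1$ satisfies

$$
|\eta-Q_{11}|\le a^2/(\kappa-a)=L_{11}/2,
$$

so $\eta\in\mathbb D$. Let $\psi$ and $\Gamma$ correspond to this $\eta$.

For $s\in\{0,1\}$, let $\hat A_s$ be the closed-loop matrix with the selected $m_i$ and with $m_1^{-1}=\mu+s\rho$. Put $x=(\theta;\jmath\theta)$ and $X=[\operatorname{Re}x\ \ \operatorname{Im}x]$. Then $\hat A_sx=\jmath x+(1-(\mu+s\rho)\eta)e_{n+1}$, or equivalently

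$$
\hat A_sX=XN+e_{n+1}\big(h-(\mu+s\rho)\psi\big),\qquad N=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$

Let $Z_0=X(I-\Gamma)X^\top$ and $Z_1=X\Gamma X^\top$. These matrices are positive semidefinite and not both zero. By (3), $\hat A_0Z_0+\hat A_1Z_1=XNX^\top$, which is skew-symmetric. Thus

$$
\sum_{s=0}^1\operatorname{tr}\big((\hat A_s^\top P+P\hat A_s)Z_s\big)=0
$$

for every symmetric $P$. The constraints of (2) would make this sum negative, so they cannot hold. ∎

### E. General Causal Controllers and Tree Networks

We now ask whether richer controllers can overcome a resonant set. A *causal controller* is any rule that determines the input from present and past values of the state and the inertia. It may be nonlinear, dynamic, and time-varying.

**Proposition III.7** *(Rank-one resonance defeats every controller):* Let $F$ be nonempty and disjoint from $S$. Suppose $y,z\in\mathcal Y_F$ satisfy $y_i(Lz)_i>0$ for all $i\in F$. Then there is a compact interval $\mathcal I\subset(0,\infty)$ with the following property. For every causal controller and every initial state outside a fixed proper subspace, some piecewise continuous inertia signal with entries in $\mathcal I$ makes the state of (1) unbounded.

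*Proof:* We construct four inertia profiles and a seminorm such that, from any state, one of the profiles doubles the seminorm whatever the input.

*Four curves.* Call a vector *aligned* if it has the same strict signs as $y$ on $F$. In particular, $Lz$ is aligned. Fix $\gamma>0$ such that $y+\gamma z$ is aligned. For $\delta>0$ and $0<b<1$, define

$$
\begin{aligned}
\tau_1=\tau_2&=11,&w_1&=\delta y,&w_2&=2\delta y,\\
\tau_3=\tau_4&=b,&w_3&=\tfrac{8}{\gamma b}\,y,&w_4&=\tfrac{8}{\gamma b}\,(y+\gamma z).
\end{aligned}
$$

All $w_s$ are aligned and lie in $\mathcal Y_F$. Let

$$
\zeta_s(t)=(1+t)z-\tfrac12t^2w_s,\qquad0\le t\le\tau_s.
$$

The quadratic term is $O(\delta)$ for $s=1,2$ and $O(b)$ for $s=3,4$. Fix $\delta$ and $b$ so small that every $L\zeta_s(t)$ is aligned.

Each curve starts at $(\zeta_s(0);\zeta_s'(0))=(z;z)$. The endpoints $o_s=(\zeta_s(\tau_s);\zeta_s'(\tau_s))$ satisfy

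$$
2o_1-o_2=(12z;z),\qquad\tfrac18(o_3-o_4)=(\tfrac b2z;z).
$$

The vector $(z;z)$ is a convex combination of these two, with weight $(2-b)/(24-b)<1/12$ on the first. Hence

$$
(z;z)=\sum_sc_so_s,\qquad\sum_s|c_s|\le\tfrac3{12}+\tfrac28=\tfrac12. \tag{10}
$$

*Inertia profiles.* For $\varepsilon>0$ and $0\le t\le T_s:=\tau_s/\varepsilon$, set

$$
r_s(t)=L\zeta_s(\varepsilon t)+\varepsilon D\zeta_s'(\varepsilon t),\qquad
\xi_s(t)=\big(\varepsilon L\zeta_s'(\varepsilon t);\,r_s(t)\big).
$$

Fix $\varepsilon$ so small that every $r_s(t)$ is aligned. Let $M_s(t)$ be diagonal, with entries $r_{s,i}(t)/(\varepsilon^2w_{s,i})$ for $i\in F$ and $1$ elsewhere. These entries are continuous and positive, so they lie in a compact interval $\mathcal I\subset(0,\infty)$. Since $r_s$ and $w_s$ vanish outside $F$, we have $M_s^{-1}r_s=\varepsilon^2w_s$. Using $\zeta_s''=-w_s$, we obtain

$$
\dot\xi_s=A(M_s)^\top\xi_s,\qquad B(M_s)^\top\xi_s=\varepsilon^2E^\top w_s=0.
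$$

If (1) runs with inertia $M_s(T_s-t)$, then $\langle\xi_s(T_s-t),x(t)\rangle$ is therefore constant for every input. The vector $\xi_*=\xi_s(0)$ is nonzero and does not depend on $s$, and

$$
\langle\xi_*,x(T_s)\rangle=\langle\xi_s(T_s),x(0)\rangle. \tag{11}
$$

*Growth.* Define the seminorm $\nu(x)=\max_s|\langle\xi_s(T_s),x\rangle|$. One linear map sends $(z;z)$ to $\xi_*$ and each $o_s$ to $\xi_s(T_s)$. By (10), $\nu(x)\ge2|\langle\xi_*,x\rangle|$ for all $x$. In particular, the kernel of $\nu$ is a proper subspace.

Given $x(0)$, choose $s$ attaining the maximum in $\nu(x(0))$. Then (11) gives $\nu(x(T_s))\ge2\nu(x(0))$. Repeating this choice at the end of each profile makes the state unbounded whenever $\nu(x(0))>0$. ∎

To state the consequence for graphs, color the nodes of $S$ and repeatedly let any colored node with exactly one uncolored neighbor color that neighbor. The set $S$ is *zero forcing* if all nodes become colored [7]. A *fort* is a nonempty set $F$ such that no node outside $F$ has exactly one neighbor in $F$.

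A set is zero forcing exactly when it meets every fort [12]. Indeed, the coloring cannot enter an uncolored fort, and any nodes left uncolored at the end form a fort.

**Corollary III.8** *(Zero forcing and trees):* On any connected graph, a zero forcing set $S$ makes (2) feasible for every mode family and every $\alpha\ge0$. If $\mathcal G$ is a tree, the following are equivalent:

1. $S$ is zero forcing.
2. $S$ is universal.
3. For every compact interval $\mathcal I\subset(0,\infty)$, some causal controller makes all solutions of (1) converge to zero under all piecewise continuous inertia signals with entries in $\mathcal I$.

*Proof:* Let $F$ be hidden, and take $y\in\mathcal Y_F$ with no zero entry on $F$. If $i\notin F$ had a unique neighbor $j\in F$, then $(Ly)_i=-b_{ij}y_j\ne0$, a contradiction. Hence every hidden set is a fort, and Proposition III.3 gives the first claim. In particular, 1) implies 2). Section II shows that 2) implies 3).

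Suppose $\mathcal G$ is a tree and 1) fails, so that some fort $F$ is disjoint from $S$. Root the tree at a node of $F$. Set $y=1$ at the root and $y=0$ outside $F$. Assign the remaining values by visiting the nodes $i$ in order of increasing depth:

- If $i\in F$, give each of its children in $F$ the value $-y_i$.
- If $i\notin F$, give its children in $F$ nonzero values such that $\sum_jb_{ij}y_j=0$, the sum being over all neighbors of $i$.

The second step is possible because $F$ is a fort. If the parent of $i$ is in $F$, then $i$ has at least one child in $F$. Otherwise it has either none or at least two.

By construction, $y\in\mathcal Y_F$, $y_i\neq0$ on $F$, and $y_iy_j\le0$ on every edge. Thus $y_i(Ly)_i=\sum_jb_{ij}(y_i^2-y_iy_j)>0$ for $i\in F$. Proposition III.7 with $z=y$ shows that 3) fails. ∎

## IV. Examples

The first two examples use a simple lower bound. If $|S|$ is smaller than the multiplicity of a nonzero eigenvalue of $L$, then some corresponding eigenvector $y$ vanishes on $S$. Its support is resonant, and Proposition III.7 applies with $z=y$.

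*(a) Sparse networks.* One end of a path, two adjacent nodes of a ring, and one side of a $k\times k$ lattice are zero forcing sets. They achieve every decay rate for any susceptances. The lattice therefore needs at most $k=\sqrt n$ actuators, whereas [1] uses $n$. With unit susceptances, this count is optimal to within one. Indeed, the Laplacian eigenvalues $4-2\cos(\pi r/k)-2\cos(\pi(k-r)/k)$, for $r=1,\dots,k-1$, all equal $4$.

*(b) Complete networks.* With unit susceptances, the eigenvalue $n$ has multiplicity $n-1$, so $n-1$ actuators are necessary. For almost all susceptances, any $\lceil n/2\rceil$ actuators suffice. In that case, the block of $L$ with rows in $S$ and columns outside $S$ has full column rank, so $\mathcal Y_{\mathcal V\setminus S}=\{0\}$.

*(c) A sharp threshold in one susceptance.* Consider the five-node ring with $S=\{3,5\}$ and

$$
b_{12}=\beta,\qquad b_{34}=2,\qquad b_{23}=b_{45}=b_{51}=1.
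$$

For $F=\{1,2,4\}$, the space $\mathcal Y_F$ is spanned by $y=(1,2,0,-1,0)^\top$, and

$$
y\circ Ly=(1-\beta,\ 4+2\beta,\ 0,\ 3,\ 0)^\top.
$$

Thus $F$ is the only hidden set disjoint from $S$, and it is resonant exactly when $\beta<1$. For $\beta\ge1$, the set $S$ is universal, although it is not zero forcing and some constant modes are uncontrollable. For $\beta<1$, Proposition III.7 rules out every causal controller on a suitable inertia interval. No condition on the unweighted graph can therefore characterize universality.

*(d) Resonance without a rank-one witness.* This example shows that the span in the definition of $\mathcal R_F$ is needed. Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, and let $v_k^\perp$ be their counterclockwise rotations by $90^\circ$. Let $F$ consist of three pairs of nodes $k^\pm$, each pair joined by a unit susceptance. Consider the plane $\mathcal P\subset\mathbb R^6$ of vectors

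$$
y(s)_{k^\pm}=\langle v_k\pm\tfrac12v_k^\perp,\,s\rangle,\qquad s\in\mathbb R^2.
$$

The complement $\mathcal P^\perp$ contains the all-ones vector, so it has a basis of four entrywise positive vectors. Attach four actuated nodes to $F$, using $\varepsilon$ times these vectors as susceptances. Then $\mathcal Y_F$ is $\mathcal P$, extended by zero, and

$$
(Ly(s))_{k^\pm}=\pm\langle v_k^\perp,s\rangle+O(\varepsilon\|s\|).
$$

Every entry of $\sum_{r=1}^2y(e_r)\circ Ly(e_r)$ on $F$ equals $\tfrac12+O(\varepsilon)$. Hence $F$ is resonant for small $\varepsilon$.

However, for small $\varepsilon$ no single product $y(s)\circ Ly(t)$, with unit vectors $s,t$, is positive on $F$. At least two indices $k$ have $|\langle v_k^\perp,t\rangle|\ge\frac12$, and $Ly(t)$ changes sign within each of those pairs. For $y(s)$ to change sign within pair $k$, we need $|\langle v_k,s\rangle|<\frac12$, which holds for at most one $k$. Nor is any proper subset of $F$ hidden, because $y(s)_i=(Ly(s))_i=0$ at a node $i\in F$ forces $s=0$.

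## V. Conclusions and Future Work

For linearized swing dynamics on a connected network, we have identified all actuator sets that admit an invariant gain with a common quadratic Lyapunov function for every family of inertia modes. They are the sets that meet every resonant set, and linear programming recognizes them. Meeting every hidden set is the exact condition for achieving every decay rate, while local gains give the quadratic guarantee for all mode families only under full actuation.

We have not determined whether nonlinear feedback can overcome resonant sets without a rank-one witness, such as the one in Example (d). Other open directions are finding a smallest universal set in a meshed network, bounding the required gains, and treating networks in which some inertias are known to be constant.
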